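# When pure unitary strategies replace mixed strategies in the EWL protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Eisert–Wilkens–Lewenstein protocol for a decision maker who acts at $N\ge2$ stages and remembers none of her earlier moves. Each stage has a register with one basis state per action, and the classical moves on a register commute. The entangling operator is arbitrary, provided that classical pure strategies keep their outcomes. We prove that some such scheme makes every mixed strategy outcome-equivalent to a pure unitary strategy if and only if there are two stages and one of them is binary. In all other cases, every scheme misses some mixed strategy by at least an absolute constant in total variation. For stages with $2$ and $d$ actions we find the least entanglement that suffices, and we show that a maximally entangled state can be used exactly when $d\ne3$.

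## 1 Introduction

A decision maker who forgets her moves cannot correlate them by a behavioral strategy. Frąckiewicz [1, Proposition 4.1] showed that the Eisert–Wilkens–Lewenstein (EWL) protocol [2] removes this handicap for two consecutive binary decisions: each mixed strategy has the same outcome as some pure unitary strategy. We ask for which numbers of stages and actions this can be achieved when the entangling operator may be designed for the purpose. We answer the question for all EWL schemes with commuting classical moves, as defined in Section 3. The equivalence extends to the $2\times d$ problem for every $d$, although the $2\times3$ problem requires a state that is *not* maximally entangled. It extends no further, and in the remaining cases the error stays bounded away from zero, uniformly in the size of the problem. Counting parameters does not explain this. For two stages, and for three binary stages, unitary strategies have more parameters than mixed ones.

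## 2 Preliminaries on decision problems

We use the terminology of [3]. The following problems generalize the first example of [1].

**Definition 2.1.** Let $N\ge2$ and $d_1,\dots,d_N\ge2$. In the decision problem $\Gamma(d_1,\dots,d_N)$ the decision maker chooses an action $h_j\in\{0,\dots,d_j-1\}$ at each stage $j=1,\dots,N$. All histories of length $j-1$ form one information set.

Pure strategies can be identified with terminal histories $h=(h_1,\dots,h_N)$, of which there are $D=d_1\cdots d_N$. The *outcome* of a strategy is the distribution it induces on terminal histories. Strategies with the same outcome are *outcome-equivalent*.

Under perfect recall, mixed and behavioral strategies have the same outcomes [4]. In $\Gamma(d_1,\dots,d_N)$, mixed strategies give all distributions $p=(p_h)$, whereas behavioral strategies give only product distributions.

## 3 EWL scheme for many stages and actions

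**Definition 3.1.** An *EWL scheme* for $\Gamma(d_1,\dots,d_N)$ has two components:

1. a unitary operator $J$ on $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_N}$, which prepares the state $\psi=J|0\dots0\rangle$;
2. for each $j$, commuting unitaries $C^{(j)}_0=I,C^{(j)}_1,\dots,C^{(j)}_{d_j-1}$ on $\mathbb C^{d_j}$, called *classical moves*.

With $C_h=\bigotimes_jC^{(j)}_{h_j}$, we require that $J^\dagger C_h\psi$ equal $|h\rangle$ up to a phase, for every $h$. A *pure unitary strategy* is a product $U=U_1\otimes\dots\otimes U_N$ of unitaries. Its outcome is
$$O_h(U)=|\langle h|J^\dagger U\psi\rangle|^2 .$$

This covers the schemes of [2] and [5], and the many-action schemes of Bolonek-Lasoń [6]. In those schemes $J$ is also symmetric and commutes with the $C_h$. We assume neither.

**Definition 3.2.** The *deficiency* of a scheme is
$$\Delta=\max_p\min_U\ \tfrac12\sum_h|p_h-O_h(U)| .$$
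The scheme is *complete* if $\Delta=0$, that is, if every mixed strategy is outcome-equivalent to a pure unitary strategy.

The vectors $e_h=C_h\psi$ form an orthonormal basis. Call the set of all vectors $U\psi$ the *orbit*. A distribution $p$ is the outcome of a pure unitary strategy exactly when the orbit contains a vector
$$\sum_hz_he_h\qquad\text{with }|z_h|^2=p_h. \tag{1}$$

We shall use a normal form, known for qubits from [7]. Choose local bases in which the classical moves are diagonal, and index the product basis by $x$. Then $1=\sum_h|e_h(x)|^2=D|\psi(x)|^2$. Together with the orthonormality of the $e_h$, this gives
$$|\psi(x)|^2=\frac1D,\qquad \frac1{d_j}\operatorname{tr}\big(C_k^{(j)\dagger}C_l^{(j)}\big)=\delta_{kl}. \tag{2}$$
Multiplying a move by a phase does not affect outcomes. On a binary register we may therefore assume that the nontrivial move has eigenvalues $1$ and $-1$.

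## 4 Mixed strategies via EWL scheme

The case settled in [1] is $\Gamma(2,2)$ with maximal entanglement. There the four amplitudes can be regarded as the coordinates of a unit quaternion, as in Landsburg's description [8]. This structure is lost for more actions [6].

Quantum substitutes for recall have also been studied through shared signals [9, 10]. In the general construction of [10] the shared state is chosen according to the target distribution. Here one state and one measurement must serve all targets.

Work on local encodability [11, 12] asks whether a local unitary orbit contains an orthonormal basis. In our terms this concerns only the vertices of the simplex of mixed strategies, while completeness concerns all of its points.

### 4.1 Two stages, one of them binary

The order of the stages plays no role, so consider $\Gamma(2,d)$. Let $|\pm\rangle$ be the eigenvectors of the nontrivial move on the qubit. Then
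$$e_{0l}=\frac{|+\rangle u_l+|-\rangle v_l}{\sqrt2},\qquad e_{1l}=\frac{|+\rangle u_l-|-\rangle v_l}{\sqrt2},$$
where $(u_l)$ and $(v_l)$ are orthonormal bases of $\mathbb C^d$. We attach to the scheme the unitary matrix $V_{lm}=\langle u_l|v_m\rangle$. Its diagonal is constant, because $u_l=C^{(2)}_lu_0$ and $v_l=C^{(2)}_lv_0$.

Every circulant unitary $V$ arises in this way. It suffices to take $\sigma_x$ and the cyclic shifts as classical moves, and to put
$$J=|+\rangle\langle+|\otimes I+|-\rangle\langle-|\otimes V,\qquad |\pm\rangle=\frac{|0\rangle\pm|1\rangle}{\sqrt2}. \tag{3}$$

For a unit vector $\sum_l(a_le_{0l}+b_le_{1l})$, the reduced state of the qubit has eigenvalues $(1\pm R)/2$. The Bloch length $R$ is given by
$$R^2=(2\operatorname{Re}a^\dagger b)^2+|(a+b)^\dagger V(a-b)|^2. \tag{4}$$
The Bloch length of $\psi$ is $r=|V_{00}|$. It equals $0$ for a maximally entangled state and $1$ for a product state. By the Schmidt decomposition, a unit vector lies in the orbit if and only if $R=r$.

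We shall solve $R=r$ by continuity. The next lemma uses the device of deforming an ellipse into a segment, familiar from the theory of numerical ranges [13].

**Lemma 1.** For any complex numbers $c_{lm}$, the function
$$Q(\theta)=\sum_{0\le l<m<d}c_{lm}\cos(\theta_l-\theta_m)$$
has a zero in $\mathbb R^d$.

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Write $\theta=(\theta',t)$. Then
$$Q(\theta',t)=Q'(\theta')+P(\theta')\cos t+S(\theta')\sin t,$$
where $Q'$ is a function of the same kind in $d-1$ variables and $S(0)=0$.

Suppose that $Q$ has no zero. Then the winding number about $0$ of the loop $t\mapsto Q(\theta',t)$ does not depend on $\theta'$. At $\theta'=0$ the loop retraces a segment, so its winding number is $0$. At a zero of $Q'$ it satisfies $Q(\theta',t+\pi)=-Q(\theta',t)$, so its winding number is odd. This is a contradiction. ∎

**Proposition 4.1.** Every complete scheme for $\Gamma(2,d)$ satisfies
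$$\big||V_{lm}|-|V_{ml}|\big|\le2r\le|V_{lm}|+|V_{ml}|\qquad(l\ne m). \tag{5}$$
A scheme with $V=V^T$ is complete if and only if $|V_{lm}|\ge r$ for all $l\ne m$.

*Proof.* Give probability $1/2$ to each of $(0,l)$ and $(1,m)$. For a vector of the form (1), formula (4) becomes $R=\frac12|\bar\omega V_{ml}-\omega V_{lm}|$ with $|\omega|=1$. This proves (5), and with it the necessity in the second statement.

Now let $V=V^T$ and $|V_{lm}|\ge r$, and fix a distribution $p$. Put
$$a_l=\sqrt{p_{0l}}\,e^{i\theta_l},\qquad b_l=i\sqrt{p_{1l}}\,e^{i\theta_l},\qquad w_l=\sqrt{p_{0l}}-i\sqrt{p_{1l}},\qquad q_l=|w_l|^2 .$$
Then $\sum_lq_l=1$ and $\operatorname{Re}a^\dagger b=0$, so (4) gives
$$R(\theta)=\Big|V_{00}\sum_lw_l^2+2\sum_{l<m}V_{lm}w_lw_m\cos(\theta_l-\theta_m)\Big| .$$
By Lemma 1 the second sum vanishes at some $\theta$, and there $R\le r$. On the other hand, the average of $R^2$ over $\theta\in\{0,\pi\}^d$ is
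$$r^2\Big|\sum_lw_l^2\Big|^2+4\sum_{l<m}|V_{lm}|^2q_lq_m\ \ge\ r^2\Big(\sum_lq_l^2-2\sum_{l<m}q_lq_m+4\sum_{l<m}q_lq_m\Big)=r^2 .$$
Hence $R\ge r$ somewhere. By continuity $R(\theta)=r$ for some $\theta$, and the corresponding vector lies in the orbit. ∎

**Example 4.2.** For the original family $J=\exp(\frac{i\gamma}{2}\sigma_x\otimes\sigma_x)$ with $0\le\gamma\le\pi/2$, we have $V=\exp(-i\gamma\sigma_x)$. The scheme is therefore complete exactly when $\gamma\ge\pi/4$. The result of [1] is the endpoint $\gamma=\pi/2$.

We can now determine how much entanglement is needed for any $d$.

**Proposition 4.3.** Let $d\ge2$.

1. Every complete scheme for $\Gamma(2,d)$ has $r\le1/\sqrt d$, and there is a complete scheme with $r=1/\sqrt d$.
2. A complete scheme with $r=0$ exists if and only if $d\ne3$.

*Proof.* By (5), $2r^2\le|V_{0m}|^2+|V_{m0}|^2$. Summing over $m\ne0$ gives $(d-1)r^2\le1-r^2$, which is the asserted bound. For equality take
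$$V_{lm}=d^{-1/2}\exp\big(i\pi(d+1)(l-m)^2/d\big).$$
This matrix is symmetric. It is circulant because $d(d+1)$ is even. It is unitary because it is a Fourier matrix with rephased rows and columns. All its entries have the same modulus, so the scheme (3) is complete by Proposition 4.1.

For the second statement, it suffices to find a symmetric circulant unitary with zero diagonal. In terms of its eigenvalues, we need unimodular numbers $\zeta_y$, $y\in\mathbb Z_d$, with $\zeta_y=\zeta_{-y}$ and $\sum_y\zeta_y=0$. For even $d$ take $\zeta_y=(-1)^y$. For $d=2k+1\ge5$ take $\zeta_0=1$ and $\zeta_1+\dots+\zeta_k=-1/2$. This is possible since sums of $k\ge2$ unimodular numbers fill the disc of radius $k$.

Finally, suppose that a complete scheme has $d=3$ and $r=0$. By (5), $|V_{lm}|=|V_{ml}|$. The rows of $V$ have unit length, so all off-diagonal entries have modulus $1/\sqrt2$. The inner product of the first two rows is then $V_{02}\overline{V_{12}}\ne0$, which contradicts unitarity. ∎

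### 4.2 Two stages with at least three actions each

The obstruction has two parts. A nearly complete scheme must have nearly full Schmidt rank. This forces certain combinations of classical moves to be nearly unitary, which is impossible for three commuting moves.

**Proposition 4.4.** There is an absolute constant $\varepsilon_1>0$ such that every scheme for $\Gamma(m,n)$ with $m,n\ge3$ has $\Delta\ge\varepsilon_1$.

*Proof.* Suppose that a sequence of schemes with $3\le m\le n$ has $\Delta\to0$. The dimensions may vary along the sequence. We suppress its index and pass to subsequences freely.

Work in the bases of (2). Identify a vector with $\sqrt m$ times its $m\times n$ coefficient matrix, so that
$$\|X\|^2=\tau(XX^\dagger),\qquad\text{where }\tau=\tfrac1m\operatorname{tr}.$$
Let $M$ correspond to $\psi$. The orbit consists of the matrices $UMW$ with $U,W$ unitary. The basis vectors are $E_{kl}=A_kMB_l$, where $A_k$ and $B_l$ are diagonal unitaries and $\tau(A_k^\dagger A_{k'})=\delta_{kk'}$.

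For any distributions $p,q$ we have $\sum_h(\sqrt{p_h}-\sqrt{q_h})^2\le\sum_h|p_h-q_h|$. Hence every $p$ has a *representative*, by which we mean a matrix $X=\sum_hz_hE_h$ with $|z_h|^2=p_h$ and
$$\|X-UMW\|\le\delta:=\sqrt{2\Delta}\quad\text{for some unitaries }U,W. \tag{6}$$

Let $\mu_X$ be the uniform probability measure on the singular values $\sigma_1(X)\ge\dots\ge\sigma_m(X)$. The measures $\mu_M$ have second moment $1$, so we may assume that they converge weakly to a probability measure $\mu$. Mirsky's inequality [14] states that
$$\frac1m\sum_i\big(\sigma_i(X)-\sigma_i(Y)\big)^2\le\|X-Y\|^2. \tag{7}$$
Consequently $\mu_X\to\mu$ for every sequence of representatives.

**Step 1.** *If $M'$ consists of the $k$ leading terms of the singular value decomposition of $M$, and $k/m\to0$, then $\|M'\|\to0$.*

We may assume $k\ge1$, so that $D=mn\to\infty$. Fix $\kappa\in(0,1)$. A matrix of rank at most $k$ and norm at most $1$ is a product $GH$, where $G$ is an $m\times k$ contraction and $\operatorname{tr}HH^\dagger\le m$. Take $\kappa/2$-nets in these two balls, using the usual volume bound. Their products form a $\kappa$-net $\mathcal N$ for such matrices, contained in the unit ball, with
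$$|\mathcal N|\le(5/\kappa)^{2k(m+n)}=e^{o(D)}.$$

Form a random set $\Omega$ by including each terminal history independently with probability $\kappa$. For $Y=\sum_hy_hE_h\in\mathcal N$, the sum $\sum_{h\in\Omega}|y_h|$ has mean at most $\kappa\sqrt D$. By Hoeffding's inequality it exceeds $2\kappa\sqrt D$ with probability at most $e^{-2\kappa^2D}$. Eventually, therefore, there is a set $\Omega$ with $|\Omega|\ge\kappa D/2$ for which none of these sums exceeds $2\kappa\sqrt D$.

A representative $X$ of the uniform distribution on $\Omega$ then satisfies $|\langle X,Y\rangle|\le\sqrt{8\kappa}$ for all $Y\in\mathcal N$. With $U,W$ as in (6),
$$\|M'\|^2=\langle UMW,UM'W\rangle\le\delta+\kappa+\sqrt{8\kappa}.$$
Since $\kappa$ is arbitrary, the claim follows.

**Step 2.** *We have $\mu(\{0\})=0$.*

Suppose that $\eta=\mu(\{0\})>0$. Choose numbers $t\to0$ so slowly that $\mu_M([0,t])\to\eta$. Let $M_0$ be obtained from $M$ by replacing the singular values in $[0,t]$ with zero. Let $P$ and $Q$ be the orthogonal projections onto $\ker M_0^\dagger$ and $\ker M_0$. Their ranks are at least $(\eta-o(1))m$ and $(\eta-o(1))n$, and
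$$\sum_h\|PE_hQ\|^2=\operatorname{rank}P\cdot\operatorname{rank}Q .$$
So some $E=E_h$ has $\|PEQ\|^2\ge\eta^2-o(1)$. Since $\|PMQ\|\le t$, eventually $h\ne(0,0)$.

Along a subsequence there is a fixed $c\in(0,1)$ such that $PEQ$ has at least $cm$ singular values that are at least $c$. Otherwise all but $o(m)$ of them would tend to zero uniformly. As $\sigma_i(PEQ)\le\sigma_i(M)$, Step 1 would then give $\|PEQ\|\to0$.

Fix $K\ge1$ with $K^{-2}\le c/8$, and $b\in(0,1)$ with $\mu((0,b])\le c/8$. Define three subspaces of $\mathbb C^m$:

- $L$ is spanned by the left singular vectors of $E$ with values at most $K$. Its codimension is at most $cm/8$.
- $L_1$ is the intersection of $L$ with the span of the left singular vectors of $M_0$ with values greater than $b$.
- $L_2$ is the intersection of $L$ with the span of the left singular vectors of $PEQ$ with values at least $c$.

Since $L_2\subset\ker M_0^\dagger$, we have $L_1\perp L_2$, and
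$$\dim(L_1\oplus L_2)\ge\big(1-\eta+5c/8-o(1)\big)m. \tag{8}$$

Let $z$ be any complex number of modulus $\epsilon=bc/(8K^2)$, and let $y=y_1+y_2\in L_1\oplus L_2$ be a unit vector. Writing $|\cdot|$ for Euclidean length, we have
$$|y^\dagger(M_0+zE)|\ge b|y_1|-K\epsilon,$$
$$|y^\dagger(M_0+zE)|\ge\epsilon|y^\dagger EQ|\ge\epsilon\big(c|y_2|-K|y_1|\big).$$
Use the first bound if $|y_1|\ge c/(4K)$, and the second otherwise. In both cases the length is at least $\epsilon c/4$.

Now take the distribution with weights proportional to $1$ and $\epsilon^2$ on $(0,0)$ and $h$. Up to a phase, its representative is $(M+zE)/\sqrt{1+\epsilon^2}$ with $|z|=\epsilon$. The operator norm of $M-M_0$ tends to zero. By the min–max principle, the representative eventually has at least $\dim(L_1\oplus L_2)$ singular values that are at least $\epsilon c/8$. By (8) and weak convergence,
$$\mu\big([\epsilon c/8,\infty)\big)\ge1-\eta+5c/8 .$$
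This contradicts $\mu(\{0\})=\eta$.

**Step 3.** *If $X=AM$ is a sequence of representatives with $A=z_0A_0+z_1A_1+z_2A_2$, then $\|A^\dagger A-I\|\to0$.*

We have $\tau(A^\dagger A)=1$ and $A^\dagger A\le3I$. Fix $\kappa\in(0,1)$ and $t>0$. Put $\rho=MM^\dagger$ and $G=(A^\dagger A+\kappa I)^{1/2}$. The determinant is monotone on positive matrices, so
$$\begin{aligned}\det(XX^\dagger+tI)&=\det(\rho^{1/2}A^\dagger A\rho^{1/2}+tI)\le\det(\rho^{1/2}G^2\rho^{1/2}+tI)\\&=\det G^2\,\det(\rho+tG^{-2})\le\det G^2\,\det\big(\rho+(t/\kappa)I\big).\end{aligned}$$
The function $\log(x^2+t)$ is Lipschitz. Taking logarithms and using (6) and (7), we obtain
$$\liminf\tau(\log G^2)\ge\int\log\frac{x^2+t}{x^2+t/\kappa}\,d\mu(x).$$
The integrand lies between $\log\kappa$ and $0$. By Step 2 and bounded convergence, the integral tends to $0$ as $t\to0$. Hence $\liminf\tau(\log G^2)\ge0$.

For $0<x\le4$ we have $\log x\le x-1-(x-1)^2/32$. Since $\tau(G^2)=1+\kappa$, it follows that $\limsup\|G^2-I\|^2\le32\kappa$. Letting $\kappa\to0$ proves the claim.

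**Step 4.** Apply Step 3 to the uniform distribution on $\{(0,0),(k,0)\}$, for $k=1,2$. It gives phases $\omega_k$ with $\|\omega_kA_k+\bar\omega_kA_k^\dagger\|\to0$. After rephasing the moves, we therefore have $\|A_k-S_k\|\to0$ for diagonal matrices $S_k$ with diagonal entries $\pm1$. By (2), the traces $\tau(S_1)$, $\tau(S_2)$ and $\tau(S_1S_2)$ tend to zero. Thus $S_1,S_2,S_1S_2$ are asymptotically orthonormal.

For the uniform distribution on $\{(0,0),(1,0),(2,0)\}$ we get
$$A^\dagger A-I=2\operatorname{Re}(\bar z_0z_1)S_1+2\operatorname{Re}(\bar z_0z_2)S_2+2\operatorname{Re}(\bar z_1z_2)S_1S_2+o(1).$$
By Step 3 all three coefficients tend to zero. A limit point of $(z_0,z_1,z_2)$ then consists of three nonzero, pairwise orthogonal vectors in the plane. This is impossible. ∎

### 4.3 Three binary stages

The problem $\Gamma(2,2,2)$ needs a separate argument. Merging two of its stages produces $\Gamma(2,4)$, which does have complete schemes.

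**Proposition 4.5.** No scheme for $\Gamma(2,2,2)$ is complete.

*Proof.* Suppose that a scheme is complete. By (2) we may write $\psi=F/\sqrt8$, where $F$ is a unimodular function of $x\in\{\pm1\}^3$ and the $j$-th move is multiplication by $x_j$. Expand the phase of $F$ in monomials. Diagonal local unitaries commute with the moves and remove the constant and linear terms, so we may assume
$$F=\exp\tfrac i2\big(t_0x_1x_2x_3+t_1x_2x_3+t_2x_1x_3+t_3x_1x_2\big).$$
The vectors (1) are the products $g\psi$, where $g$ is a multilinear polynomial whose coefficients have prescribed moduli. Put $c_j=\cos t_j$ and $s_j=\sin t_j$.

We use two kinds of invariants of the orbit. The first are the Bloch lengths $R_j$ of the three qubits. With $\mathbb E$ denoting the uniform average, a unit vector $g\psi$ has
$$R_3^2=\big(\mathbb E\,x_3|g|^2\big)^2+\Big|\mathbb E\,g(x_1,x_2,1)\overline{g(x_1,x_2,-1)}\,e^{i(t_0x_1x_2+t_1x_2+t_2x_1)}\Big|^2, \tag{9}$$
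and similarly for $R_1$ and $R_2$. If the first term vanishes and $g(x_1,x_2,1)\overline{g(x_1,x_2,-1)}=\alpha+\beta x_1x_2$, then
$$R_3=|\alpha\lambda_0+\beta\lambda_1|,\qquad\lambda_0=c_0c_1c_2-is_0s_1s_2,\qquad\lambda_1=is_0c_1c_2-c_0s_1s_2. \tag{10}$$
In particular, for $\{j,k,l\}=\{1,2,3\}$, the Bloch lengths of $\psi$ are given by
$$r_j^2=(c_0c_kc_l)^2+(s_0s_ks_l)^2. \tag{11}$$

The second invariant is the modulus of Cayley's hyperdeterminant [15],
$$\operatorname{Det}F=\sum_iP_i^2-2\sum_{i<i'}P_iP_{i'}+4(\Pi_++\Pi_-).$$
Here $P_1,\dots,P_4$ are the four products $F(x)F(-x)$, and $\Pi_\pm$ is the product of the $F(x)$ over $x_1x_2x_3=\pm1$. Substitution gives
$$\tfrac14\operatorname{Det}F=\prod_{j=1}^3\cos2t_j-i\prod_{j=1}^3\sin2t_j-\sum_{j=1}^3\cos2t_j+2\cos2t_0. \tag{12}$$

Call $t_j$ *free* if infinitely many of its values modulo $2\pi$, with the other parameters fixed, give states in the orbit. The trigonometric polynomials (11) and $|\operatorname{Det}F|^2$ are then constant in $t_j$.

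Consider $g=a+bx_1x_2$ with $|a|^2+|b|^2=1$, and put $u=2\operatorname{Re}\bar ab$. By (10), membership in the orbit requires $|\lambda_0+u\lambda_1|=|\lambda_0|$. If $\lambda_1\ne0$, this equation has at most one nonzero real root, so $u=0$ whenever $|b|$ is small. In that case $g$ equals $\exp(\pm ix_1x_2\arcsin|b|)$ up to a phase. Completeness supplies such a $g$ for every small $|b|$, so $t_3$ is free. Constancy of $r_1$ and $r_2$ in $t_3$ then gives $c_1^2=c_2^2=s_0^2$.

By symmetry, for each $j\in\{1,2,3\}$ one of the following holds:

- $(\mathrm A_j)$: $t_j$ is free and $c_k^2=c_l^2=s_0^2$;
- $(\mathrm B_j)$: $s_0c_kc_l=c_0s_ks_l=0$.

**Case 1: $s_0c_0=0$.** Suppose first that all three $(\mathrm B_j)$ hold. Then two of $s_1,s_2,s_3$ vanish if $s_0=0$, and two of $c_1,c_2,c_3$ vanish if $c_0=0$. By (11), some $r_j=1$. That qubit is unentangled in $\psi$, so under every pure unitary strategy the action $h_j$ is independent of the other two. This contradicts completeness.

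We may therefore assume $(\mathrm A_3)$. Then $r_1=r_2=r_3=0$ and $|\lambda_1|=1$. Choose $g=z_0+z_1x_1+z_2x_2$ with all $|z_k|^2=1/3$ and $g\psi$ in the orbit. By the analogues of (9), the equations $R_1=R_2=0$ give $\operatorname{Re}\bar z_0z_1=\operatorname{Re}\bar z_0z_2=0$. By (10), $R_3=0$ now gives $\operatorname{Re}\bar z_1z_2=0$. Again we have three nonzero orthogonal vectors in the plane.

**Case 2: $s_0c_0\ne0$.** Now $(\mathrm B_j)$ says that $\{c_k^2,c_l^2\}=\{0,1\}$, while $(\mathrm A_j)$ puts both numbers in $(0,1)$. One condition $(\mathrm B_j)$ would thus force all three, and the three are incompatible. Hence every $(\mathrm A_j)$ holds.

It follows that $\cos2t_j=-\cos2t_0=:v$ for $j=1,2,3$, with $|v|<1$. As a function of $t_3$, the expression (12) is
$$-(1-v^2)e^{\pm2it_3}-4v .$$
Since $t_3$ is free, its modulus is constant, which forces $v=0$. Therefore $c_j^2=s_j^2=1/2$ for $j=0,\dots,3$, and $r_3^2=1/4$.

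Finally take $g=a+bx_1x_2x_3$ with $|a|^2+|b|^2=1$. In (10) we have $\alpha=|a|^2-|b|^2$ and $\beta=2i\operatorname{Im}\bar ab$, which gives
$$R_3^2=\tfrac14\big(\alpha^2+|\beta|^2\big)=\tfrac14\big(1-(2\operatorname{Re}\bar ab)^2\big).$$
Membership in the orbit forces $\operatorname{Re}\bar ab=0$. As before, completeness implies that $t_0$ is free. But as a function of $t_0$, the squared modulus of (12) is $1+4\cos^22t_0$, which is not constant. This contradiction finishes the proof. ∎

### 4.4 Any number of stages

The preceding cases determine all the others.

**Theorem 1.** The problem $\Gamma(d_1,\dots,d_N)$ has a complete EWL scheme, in the sense of Definitions 3.1 and 3.2, if and only if $N=2$ and $\min(d_1,d_2)=2$. There is an absolute constant $\varepsilon_0>0$ such that, in all other cases, every scheme has $\Delta\ge\varepsilon_0$.

*Proof.* Existence follows from Proposition 4.3.

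The schemes for $\Gamma(2,2,2)$ form a compact set on which $\Delta$ is continuous. By Proposition 4.5 its minimum $\varepsilon_2$ is positive.

In every remaining case the stages can be split into two groups whose dimensions have products $m,n\ge3$. Regard each group as one register, with the tensor products of the original moves as its classical moves. This is a scheme for $\Gamma(m,n)$, and its pure unitary strategies include the original ones. The original deficiency is therefore at least that of the merged scheme, which is at least $\varepsilon_1$ by Proposition 4.4. Take $\varepsilon_0=\min(\varepsilon_1,\varepsilon_2)$. ∎

## 5 Conclusion

Theorem 1 gives the exact range of the equivalence found in [1], for the problems and schemes defined above. A single entangling operator can let a forgetful decision maker correlate one binary choice with one arbitrary choice in every possible way. With a third stage, or with three actions at both stages, some mixed strategy stays a fixed distance out of reach. By Proposition 4.3, the least entangled state that suffices for $\Gamma(2,d)$ has squared Schmidt coefficients $(1\pm d^{-1/2})/2$, and for $d=3$ maximal entanglement rules out completeness.

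Our argument gives no numerical value for $\varepsilon_0$. Schemes with noncommuting classical moves, or with registers larger than the action sets, are outside the theorem.
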